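# Noiseless Matrix Completion without Boundedness: A Conditional $\Omega(r^2n)$ Lower Bound for Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n\times n$ matrix of rank $r$ whose observable entries are $\pm1$ can be predicted from $\mathcal O(rn)$ samples under any sampling distribution. If the entries that are never sampled are bounded as well, a convex program attains this bound. We show, under average-case hardness assumptions, that no efficient method attains it in general, even though the data are noiseless and the learner may output any matrix. If random constraint satisfaction problems with pairwise uniform predicates over finite alphabets are hard to refute, then polynomial-time learning requires $\Omega(r^2n)$ samples for every large constant $r$. If this is assumed only for Boolean predicates, it requires $\Omega(r^{1.23}n)$ samples. If learning with errors is subexponentially hard, then $rn\operatorname{polylog}(n)$ samples do not suffice at certain ranks $r=n^{o(1)}$. All three bounds hold in the inductive and transductive models, already for error $0.49$.

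**Keywords:** matrix completion, boundedness, sample complexity, computational-statistical tradeoffs, transductive learning

## 1. Introduction

In matrix completion, we see some entries of a low-rank matrix and wish to predict others. Real data sets are sampled very unevenly, so one would like guarantees that hold for every distribution over the entries.

Shamir and Shalev-Shwartz (2014) obtained such guarantees for the trace norm and identified boundedness as a key ingredient. One may bound the loss, clip the predictions, or bound the matrix itself, and they prove essentially the same sample complexity in each case. They also note that clipped matrices of rank $r$ generalize from $\tilde{\mathcal O}(rn)$ entries.

These conditions ask quite different things of the data. Clipping requires only that the values we can encounter lie in a known range. Bounding the matrix is a claim about every entry, including those of probability zero. A low-rank model may describe exactly how users rate the items they might choose, while taking enormous values on the other items. Statistically, those values are irrelevant. Yet the efficient methods that achieve $\mathcal O(rn)$ distribution-free depend on them.

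In this paper, we give evidence that this dependence cannot be removed. We work in a setting that favors the learner. The matrix has rank at most $r$, there is no noise, every observable value is $\pm1$, and any predictor with error $0.49$ is acceptable.

Our main result is that, for large constant $r$, a polynomial-time learner needs $\Omega(r^2n)$ samples. It assumes that random constraint satisfaction problems are hard to refute when their predicate supports a pairwise uniform distribution. This is the finite-alphabet form of a hypothesis that goes back to Feige (2002) and Barak et al. (2013). The core of the proof is an unconditional construction of $\Omega(r^2)$ pairwise independent, symmetric random vectors in $\mathbb R^r$ that, with high probability, all lie on one hyperplane missing the origin.

We also prove smaller gaps under more established assumptions. The Boolean form of the hypothesis gives $\Omega(r^{1.23}n)$. Subexponential hardness of learning with errors rules out $rn\operatorname{polylog}(n)$ when the rank may grow. We are not aware of an earlier lower bound above the order of $rn$ for noiseless data and unrestricted predictors.

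One difficulty is common to the three proofs. The assumptions concern noisy problems, whereas our learner promises nothing if even one entry is inconsistent. Each reduction must therefore absorb *all* errors into the low-rank matrix, without knowing where they are.

Section 2 describes the setting, and Section 3 recalls the known bounds. Sections 4 and 5 present the results for constant and growing rank. Section 6 explains where the exponent 2 comes from, and Section 7 covers related work. The proofs are in Section 8, and open questions in Section 9.

## 2. Setting

A *task of rank $r$* consists of a real $n\times n$ matrix $X$ of rank at most $r$ and a set $E$ of entries, such that $X_{i,j}\in\{-1,+1\}$ on $E$. Entries outside $E$ are unrestricted. The learner knows $n$, $r$ and $E$. It receives the values of $X$ on a training set and outputs an arbitrary matrix $W$. It errs on $(i,j)$ if $\operatorname{sign}(W_{i,j})\ne X_{i,j}$.

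We use the two models of Shamir and Shalev-Shwartz (2014). In the *inductive* model, the training entries are drawn independently and uniformly from $E$, and the error rate is measured on $E$. In the *transductive* model, the training set is a random half of $E$, and the error rate is measured on the other half.

A learner has *sample complexity at most $N$* if, on every task with a training set of size at least $N$, its error rate is at most $0.49$ with probability at least $3/4$. It is *efficient* if it runs in randomized polynomial time. When $r$ is constant, both the learner and the exponent in its running time may depend on $r$. The error rate is at most the average absolute loss and at most the average squared loss, so our lower bounds apply to those losses too.

Given signs $Y$ on $E$, a *completion* is a real matrix that agrees with $Y$ on $E$. When we regard $Y$ as a matrix, it is zero outside $E$. We write $\|\cdot\|_{sp}$ and $\|\cdot\|_{tr}$ for the spectral and trace norms.

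## 3. Sample Complexity Bounds for the Rank

The following standard facts are our baseline.

**Theorem 1** *In the inductive model, there is a learner, not necessarily efficient, with sample complexity $\mathcal O(rn)$. For tasks in which all entries of $X$ lie in $[-b,b]$, there is an efficient learner with sample complexity $\mathcal O(b^2rn)$.*

The first part is the sign-counting argument of Srebro et al. (2004). Rank-$r$ matrices have at most $(8em/rn)^{2rn}$ sign patterns on $m\ge2rn$ given entries, so their VC dimension is $\mathcal O(rn)$. For the second part, $X$ has max-norm at most $b\sqrt r$ (Linial et al., 2007), and the bounds of Srebro and Shraibman (2005) apply to a semidefinite program.

To see what boundedness provides, suppose that $E$ has $\Delta$ entries per row and column. If $X$ is a completion of $Y$ with rank $r$ and entries in $[-b,b]$, then
$$\Delta n=\langle Y,X\rangle\le\|Y\|_{sp}\|X\|_{tr}\le\|Y\|_{sp}\,b\sqrt r\,n .$$
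Random signs on a random pattern have spectral norm of order $\sqrt\Delta$. So once $\Delta\gg b^2r$, the low-rank structure shows in the spectrum of the data. Without a bound outside $E$, this signal may be absent.

## 4. Results for Constant Rank

Let $P\subseteq\mathbb Z_q^k$ be a predicate. A *constraint* consists of $k$ distinct variables $j_1,\dots,j_k\in[\nu]$ and shifts $y_1,\dots,y_k\in\mathbb Z_q$. An assignment $g\in\mathbb Z_q^\nu$ satisfies it if $(g_{j_1}+y_1,\dots,g_{j_k}+y_k)\in P$. An *instance of density $D$* is a list of $D\nu$ constraints. In a *random* instance they are independent and uniform. We call $P$ *pairwise uniform* if it supports a distribution under which every two coordinates are uniform on $\mathbb Z_q^2$.

**Assumption A (for alphabet size $q$)** *Fix a pairwise uniform predicate over $\mathbb Z_q$ and constants $D,\epsilon>0$. No randomized polynomial-time algorithm does both of the following on instances of density $D$, as $\nu\to\infty$:*

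- *It accepts, with probability at least $2/3$, every instance in which some assignment satisfies a $1-\epsilon$ fraction of the constraints.*
- *It rejects a random instance with probability $1-o(1)$.*

For $q=2$, this is the pairwise uniform case of the hypothesis of Barak et al. (2013), stated for randomized algorithms. Over larger alphabets we use the random-shift model of Allen et al. (2015). Over every alphabet, the assumption is supported by sum-of-squares lower bounds of linear degree (Kothari et al., 2017).

**Theorem 2** *There is a universal constant $c>0$ with the following property. If Assumption A holds for every alphabet size, then for every sufficiently large constant $r$, no efficient learner has sample complexity at most $c\,r^2n$ for all large $n$, in either model.*

The proof only uses sets $E$ obtained by keeping a constant fraction of the rows of a $\Delta$-regular bipartite graph with second singular value at most $3\sqrt\Delta$. Hence good expansion of the sampling pattern does not help.

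The predicate in the proof comes from the next theorem. For an integer $d$, let
$$\Sigma_d=\{\sigma\,(e_\alpha,e_\beta,e_\gamma):\ \alpha,\beta,\gamma\in[d],\ \sigma\in\{-1,+1\}\}\subset\mathbb R^{3d},$$
where $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

**Theorem 3** *Let $L$ be a sufficiently large odd integer, $d=(L+1)(2L+1)$ and $\Delta=dL(L+2)$, so that $d^2/2\le\Delta\le d^2$. There are pairwise independent random vectors $v_1,\dots,v_\Delta$, each uniform on $\Sigma_d$, such that with probability at least $1-3/d$,*
$$\text{some }u\in\mathbb R^{3d}\text{ satisfies }\langle u,v_a\rangle=1\text{ for all }a. \tag{1}$$
*Each $v_a$ remains uniform conditioned on (1).*

Think of $u$ as the feature vector of a row, and of $v_a$ as the feature vector of its $a$-th observed column, multiplied by the observed sign. The row then fits quadratically many observations, while revealing nothing about any pair of columns.

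A different construction gives a polynomial gap from the Boolean assumption alone.

**Theorem 4** *Let $\theta=\log16/\log(256/27)=1.2326\ldots$ There is a universal constant $c>0$ with the following property. If Assumption A holds for $q=2$, then for every sufficiently large constant $r$, no efficient learner has sample complexity at most $c\,r^\theta n/\log r$ for all large $n$, in either model.*

## 5. Results for Growing Rank

Since $r$ is constant in Section 4, those results leave room for an algorithm that uses $rn\log n$ samples. We exclude this using learning with errors (Regev, 2009). A sample of this problem is a pair $(a,\langle a,s\rangle+e\bmod q)$. Here $a\in\mathbb Z_q^k$ is uniform, $e$ is fresh noise, and the uniform secret $s\in\{-1,+1\}^k$ is common to all samples.

**Assumption B** *There is $\delta\in(0,1/2)$ such that the following holds for every constant $c$. For some modulus $k^c\le q\le\operatorname{poly}(k)$ and some integer noise with $\mathbb E|e|\le q/k^c$, and for all large $k$, no circuit of size $T=2^{k^{1/2+\delta}}$ distinguishes at most $T$ samples from uniform pairs with advantage $1/T$.*

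Small secrets are known to be as hard as uniform ones, up to a logarithmic factor in the dimension and a polynomial factor in the noise (Brakerski et al., 2013; Micciancio, 2018).

**Theorem 5** *Suppose Assumption B holds. For every constant $C>0$, there are ranks $r=r(n)=n^{o(1)}$ for which no efficient learner has sample complexity at most $rn\log^Cn$ for all large $n$, in either model.*

In particular, under Assumption B, the $\tilde{\mathcal O}(rn)$ bound for clipped low-rank matrices cannot be attained efficiently, even on data that such a matrix fits perfectly.

## 6. Why Is the Bound Quadratic?

Theorem 2 is proved by turning a learner into a certificate that random signs on an expander have no low-rank completion. The argument of Forster (2002) shows that, for this certification problem, the exponent 2 is the right one.

**Theorem 6** *Let $\Gamma$ be the indicator matrix of $E$, and let $J$ be the all-ones matrix. If $Y$ has a completion of rank $r\ge1$, then for every $\Delta>0$,*
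$$\frac\Delta r\le\|Y\|_{sp}+\Big\|\Gamma-\frac\Delta nJ\Big\|_{sp}.$$

**Proof** Factor the completion as $(\langle u_i,v_j\rangle)$, and perturb the vectors into general position without changing any sign on $E$. Forster's theorem says that $n\ge r$ vectors in general position can be transformed linearly and normalized so that $\sum_jv_jv_j^\top=(n/r)I$. Apply the inverse transpose to the $u_i$ and normalize them too. Signs are preserved, and $\sum_{i,j}\langle u_i,v_j\rangle^2=n^2/r$. The matrices $(\langle u_i,v_j\rangle)$ and $(\langle u_i,v_j\rangle^2)$ both consist of inner products of unit vectors, so they have trace norm at most $n$. Therefore
$$n\|Y\|_{sp}\ge\sum_E|\langle u_i,v_j\rangle|\ge\sum_E\langle u_i,v_j\rangle^2\ge\frac{\Delta n}r-n\Big\|\Gamma-\frac\Delta nJ\Big\|_{sp}.\qquad\blacksquare$$

For random signs on a random $\Delta$-regular pattern, both norms are $\mathcal O(\sqrt\Delta)$ (Puder, 2015; Mohanty et al., 2020). Rank $r$ can then be ruled out efficiently from $\mathcal O(r^2n)$ entries. This concerns certification on such patterns only. It is not a matching upper bound for distribution-free learning.

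## 7. Related Work

The closest lower bounds are those of Hardt et al. (2014) and Chawin and Haviv (2025). They show that it is hard to *find a completion of low rank*, even when the rank and the fit are relaxed. This does not imply hardness of prediction. Indeed, their results hold for matrices with bounded entries, which can be predicted efficiently by Theorem 1.

Our passage from learning to refutation follows Daniely et al. (2013), who studied sparse halfspaces. Barak and Moitra (2016) used it for tensors of order three, where the difficulty arises even with bounded entries. The gap between $\Delta$ and $\sqrt\Delta$ is familiar from certifying the chromatic number of random graphs, where Bandeira et al. (2021) explain it by quiet planting. Hatami et al. (2022) used distributions concentrated on small entries of a low-rank matrix to separate sign rank from discrepancy.

We borrow several devices. The weights in the proof of Theorem 3 are a discrete version of the hexagonal strategy for the Colonel Blotto game (see Gross and Wagner, 1950). Interpolating a function on the typical values of a sum is the idea behind the halfspace lower bound of Daniely (2016) and the non-rigidity theorem of Alman and Williams (2017). Those arguments leave a fraction of wrong entries, which we must remove. In Theorem 5 we do so by combining the block-wise error correction of Jain et al. (2021) with the graphs of Fischer et al. (2002).

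## 8. Proofs of Lower Bounds

Let $B$ be a $\Delta$-regular bipartite graph. A *$w$-lift* of $B$ replaces each vertex by a *class* of $w$ vertices, and each edge by a perfect matching between two classes. We call the left vertices rows and the right vertices columns. Let $\Gamma$ be the biadjacency matrix of the lift. Let $\bar\Gamma_{i,j}=1/w$ if the classes of $i$ and $j$ are adjacent, and $\bar\Gamma_{i,j}=0$ otherwise. Then $\|\Gamma-\bar\Gamma\|_{sp}$ is the largest new eigenvalue of the lift.

We use two published results. The first is applied to each component of $B$.

**Theorem 7 (Puder, 2015)** *Fix $B$ with $\Delta\ge3$. If the matchings are independent and uniform, then with probability tending to $1$ as $w\to\infty$,*
$$\|\Gamma-\bar\Gamma\|_{sp}\le2\sqrt{\Delta-1}+1\le3\sqrt\Delta .$$

A matching is *induced* if no other edge of the graph joins two of its vertices.

**Theorem 8 (Fischer et al., 2002)** *For some $c_1>0$ and infinitely many $\nu$, there is a bipartite graph with $\nu$ vertices on each side whose edges split into at least $\nu^{c_1/\log\log\nu}$ induced matchings, each of size at least $c_1\nu$.*

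### 8.1 From Learning to Refutation

**Lemma 9** *Suppose an efficient learner for rank $r$ has sample complexity at most $|E|/100$, in either model. Then there is an efficient test of signs $Y$ on $E$ with two properties. It accepts with probability at least $3/4$ if $Y$ has a completion of rank at most $r$. It accepts with probability $o(1)$, as $|E|\to\infty$, if the signs are i.i.d. with mean $o(1)$.*

**Proof** Run the learner on $\lfloor|E|/100\rfloor$ samples, or on a random half of $E$, and accept if its error rate is at most $0.49$. The first property holds by definition. For the second, condition on the training data and the learner's coins. Each unseen entry is then mispredicted independently with probability at least $1/2-o(1)$. At least $99\%$ of the evaluated entries are unseen, so by Hoeffding's inequality the error rate is at least $0.495-o(1)$ with probability $1-o(1)$. ∎

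For the next three lemmas, fix an even $q$, an integer $M\ge1$, and a graph $B$ with $\Delta\ge3$ and $K$ vertices on each side. Order the neighbors of each left vertex of $B$. We consider constraints of arity $M\Delta$, viewed as $M$ groups of $\Delta$ positions. Put $w=\lfloor\nu/K\rfloor$ and $n=Kw$.

**Lemma 10** *For some constant $D$, there is an efficient procedure which, given an instance of density $D$, either fails or outputs the following:*

- *A $w$-lift of $B$, whose columns are variables, with $\|\Gamma-\bar\Gamma\|_{sp}\le3\sqrt\Delta$.*
- *At least $n/3$ active rows, split into $M$-tuples that correspond to distinct constraints. The variables of each such constraint are the ordered neighbors of its $M$ rows, and its shifts lie in $\{0,q/2\}$.*

*Let $E$ be the set of edges at active rows. Let $Y$ be $+1$ where the shift is $0$, and $-1$ where it is $q/2$. On a random instance, the procedure fails with probability $o(1)$, and otherwise $Y$ is uniform given the lift and $E$.*

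**Proof** Split $n$ of the variables into the $K$ column classes. Scan the constraints once, filling the row classes in turn. Select a constraint for the current row class if its shifts lie in $\{0,q/2\}$, its variables lie in the required column classes, and none of them has been used by this row class. Move to the next class after $\lfloor w/2M\rfloor$ selections. Finally, complete each partial matching uniformly at random using the remaining, inactive rows. Fail if the constraints run out or the spectral bound is violated.

On a random instance, at least half of each column class is always unused. Each constraint is therefore selected with conditional probability at least
$$(w/2\nu)^{M\Delta}(2/q)^{M\Delta}\ge(2Kq)^{-M\Delta}.$$
At most $\nu$ selections are needed, so $D=2(2Kq)^{M\Delta}$ suffices with probability $1-o(1)$. A selected constraint is uniform among the admissible ones. Hence the matchings are independent and uniform, and the signs are uniform and independent of them. Theorem 7 gives the spectral bound. ∎

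The spectral bound lets us overwrite a small part of a matrix at a small cost in rank.

**Lemma 11** *Suppose the procedure succeeds. Let $I$ and $J$ be sets of rows and columns such that every connected component of $E\cap(I\times J)$ has at most $\tau w$ rows. Then any real values on $E\cap(I\times J)$ are attained by a matrix of rank at most $6\sqrt\Delta+4\tau$ that vanishes outside $I\times J$.*

**Proof** If rows $I'$ and columns $J'$ lie in one component, the number of edges between them is at most
$$3\sqrt{\Delta|I'||J'|}+\frac{|I'||J'|}w\le\Big(\frac32\sqrt\Delta+\tau\Big)(|I'|+|J'|).$$
So every nonempty subgraph has a vertex of degree at most $k=\lfloor3\sqrt\Delta+2\tau\rfloor$. We can thus order $I\cup J$ so that each vertex has at most $k$ earlier neighbors.

Give each vertex $v$ a distinct number $\xi_v$ and a polynomial $f_v$ of degree less than $k$. Put $Z_{i,j}=f_i(\xi_j)+f_j(\xi_i)$ on $I\times J$, and $Z_{i,j}=0$ elsewhere. Then $Z$ has rank at most $2k$. Choose the polynomials in order, each by interpolation, so that the edges to earlier neighbors receive their prescribed values. ∎

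**Lemma 12** *Let $P$ be a pairwise uniform predicate of arity $M\Delta$ over $\mathbb Z_q$. Let $Y'$ be obtained by multiplying the entries of $Y$ by efficiently sampled signs that do not depend on $Y$. Suppose that $Y'$ has a completion of rank at most $r$, with probability $1-o(1)$, whenever the procedure succeeds and some assignment violates at most $w/M$ constraints. Then, under Assumption A for $q$, no efficient learner for rank $r$ has sample complexity at most $\Delta n/300$ for all large $n$.*

**Proof** Suppose there is such a learner. Given an instance, accept if the procedure fails. Otherwise apply Lemma 9 to $Y'$, which is possible since $|E|\ge\Delta n/3$. A random instance is rejected with probability $1-o(1)$. Let $\epsilon=1/(2KMD)$, so that $\epsilon D\nu\le w/M$. Every instance that is $(1-\epsilon)$-satisfiable is accepted with probability at least $3/4-o(1)$. This contradicts the assumption. ∎

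### 8.2 Proof of Theorem 3

We view an element of $\Sigma_d$ as a triple of symbols $(\alpha,\beta,\gamma)$ with a label $\sigma$. A list of $\Delta$ such elements satisfies (1) exactly when it is *additive*: there are functions $u_1,u_2,u_3$ such that every label equals $u_1(\alpha)+u_2(\beta)+u_3(\gamma)$.

Take a possibly random list, and pick two distinct positions uniformly, with labels $\sigma,\sigma'$. Let $A_j$ be the event that their triples agree in exactly $j$ coordinates, and define
$$p_j=\Pr[A_j],\qquad s_j=\mathbb E[\sigma\sigma'\mathbf 1_{A_j}].$$
It is enough to find a random list that is additive with probability at least $1-3/d$ and satisfies
$$p_j=\binom3j\frac{(d-1)^{3-j}}{d^3},\qquad s_j=0\qquad(j=0,1,2,3). \tag{2}$$

To see this, randomly permute the positions, the three coordinates, and the symbols within each coordinate, and multiply all labels by one random sign. These operations preserve additivity. They act transitively on $\Sigma_d$, which gives the last claim of the theorem. Their orbits on pairs of elements are determined by $j$ and $\sigma\sigma'$. By (2), each orbit has the same probability as under the uniform distribution, so every pair is uniform.

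We first build an additive list in which no two triples agree in more than one coordinate. We then correct $s_j$, and finally $p_j$.

**The basic list.** Let $H=\{-L,-L+2,\dots,L\}$. Identify the $d$ symbols with $H\times\mathbb Z_{2L+1}$, and call the first component of a symbol its *height*. Consider each $(x,y,z)\in H^3$ whose sum $\sigma=x+y+z$ is $\pm1$, and let $\rho=\max\{|x|,|y|,|z|\}$. For each $i\in\mathbb Z_{2L+1}$ and each $t\in\{\sigma,2\sigma,\dots,\rho\sigma\}$, include the triple
$$\big((x,i),\ (y,i+t),\ (z,i+2t)\big)\quad\text{with label }\sigma .$$
The list is additive, since each label is the sum of the heights. Any two coordinates of a triple determine $t$, because $2L+1$ is odd and $|t|\le L$. They therefore determine $\sigma$, $i$ and the remaining height. So $p_2=p_3=0$.

Fix $x\in H$ and an odd $\rho$ with $|x|\le\rho\le L$. The number of odd $y,z\in[-\rho,\rho]$ with $x+y+z=\sigma$ is $\rho+1-|\sigma-x|/2$. Consequently, for $\rho>|x|$, two solutions of each label have maximum exactly $\rho$. For $\rho=|x|$, there are $(|x|+3)/2$ solutions with label $\operatorname{sign}(x)$ and $(|x|+1)/2$ with the opposite label. It follows that, in any given coordinate, a symbol of height $x$ occurs
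$$|x|(|x|+2)+4\sum_{|x|<\rho\le L,\ \rho\text{ odd}}\rho=L(L+2)=:m$$
times, and the labels of these occurrences sum to $x$. The list thus has length $dm=\Delta$, and
$$p_1=3p,\qquad\text{where }p=\frac{m-1}{\Delta-1}<\frac1d .$$
The labels sum to zero, and the average of $x^2$ over $H$ is $m/3$. Hence
$$s_0+s_1=-\frac1{\Delta-1},\qquad s_1=\frac{3d\,(m/3-m)}{\Delta(\Delta-1)}=-\frac2{\Delta-1}.$$

**Correcting the labels.** The same triples have two other additive labelings. The constant labeling has $s_0+s_1=1$ and $s_1=3p$. The labeling by the sign of the first height sums to zero, so it has $s_0+s_1=-1/(\Delta-1)$. In that labeling, the first coordinate contributes $p$ to $s_1$, and each other coordinate contributes at least $-1/(\Delta-1)$. So it has $s_1\ge(m-3)/(\Delta-1)>0$.

Use the constant labeling with probability $1/\Delta$, and otherwise use a mixture of the other two. Every such choice has $s_0+s_1=0$. At one extreme of the mixture $s_1=(3p-2)/\Delta<0$, and at the other $s_1>0$. Some mixture therefore has $s_0=s_1=0$. Call the resulting random additive list $\mathcal L_0$.

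**Correcting the agreements.** We add three random lists with independent uniform labels, so that all their $s_j$ vanish. Draw $\Delta$ pairs $(\alpha,\beta)$ from $[d]^2$ uniformly without replacement. The lists and their statistics are as follows.

| List | Triples | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|---|
| $\mathcal L_0$ | as above | $3p$ | $0$ | $0$ |
| $\mathcal L_1$ | $(\alpha,\alpha,\beta)$ | $1/(d+1)$ | $1/(d+1)$ | $0$ |
| $\mathcal L_2$ | $(1,\alpha,\beta)$ | $(d-1)/(d+1)$ | $2/(d+1)$ | $0$ |
| $\mathcal L_3$ | $(1,1,1)$ | $0$ | $0$ | $1$ |

Use $\mathcal L_i$ with probability $\lambda_i$, where
$$\lambda_3=\frac1{d^3},\qquad\lambda_1+2\lambda_2=\frac{3(d^2-1)}{d^3},\qquad\lambda_0=1-\lambda_1-\lambda_2-\lambda_3 .$$
Every such choice gives the values of $p_2$ and $p_3$ in (2), and has $\lambda_0>1-3/d$.

If $\lambda_2=0$, then $\lambda_0=(d-1)(d^2-2d-2)/d^3$. Since $p<1/d$, this gives
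$$p_1=3p\lambda_0+\frac{3(d-1)}{d^3}<\frac{3(d-1)(d-2)}{d^3}+\frac{3(d-1)}{d^3}=\frac{3(d-1)^2}{d^3}.$$
If $\lambda_1=0$, then $p_1=(9/2+o(1))/d$ as $L\to\infty$, which exceeds this target. An intermediate choice gives the required $p_1$, and hence also $p_0$. This proves (2). ∎

### 8.3 Proof of Theorem 2

Let $L$ be the largest odd integer with $21d\le r$. For large $r$, we have $d\ge r/22$. Let $M=\lfloor d/3\rfloor$ and $q=2d^3$. Identify $\Sigma_d$ with $\mathbb Z_q$ so that negation corresponds to adding $q/2$. Define $P$, of arity $M\Delta$, to hold when at least $M-1$ of its $M$ groups satisfy (1).

We check that $P$ is pairwise uniform. Let $\varphi\le3/d$ be the probability that (1) fails in Theorem 3. Since $M\varphi\le1$, we can mark at most one group so that each group is marked with probability $\varphi$. Then draw the groups independently from the distribution of Theorem 3, conditioning the marked group to violate (1) and the others to satisfy it. The outcome lies in $P$. Each group has the unconditioned distribution, so pairs within a group are uniform. Positions in different groups are independent and uniform given the marking.

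We apply Lemma 12 with $Y'=Y$ and with $B$ the complete bipartite graph, so $K=\Delta$. Suppose an assignment violates at most $w/M$ constraints. It gives each column $j$ a vector $v_j\in\Sigma_d$. The group belonging to an active row $i$ consists of the vectors $Y_{i,j}v_j$ with $(i,j)\in E$. If this group satisfies (1), there is $u_i$ such that
$$\langle u_i,v_j\rangle=Y_{i,j}\quad\text{whenever }(i,j)\in E .$$
Put $u_i=0$ for every other row. The matrix $(\langle u_i,v_j\rangle)$ has rank at most $3d$.

Let $I$ be the set of active rows whose group violates (1). Violated constraints contribute at most $w$ rows to $I$. Every other selected constraint contributes at most one, and there are at most $\Delta w/2M\le2dw$ selected constraints. So $|I|\le3dw$. Apply Lemma 11 with $\tau=3d$ and with $J$ the set of all columns. It corrects the rows in $I$ at a cost of at most $6\sqrt\Delta+12d\le18d$ in rank, and changes no other row.

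Thus $Y$ has a completion of rank at most $21d\le r$. Lemma 12 excludes sample complexity $\Delta n/300$, and $\Delta\ge d^2/2=\Omega(r^2)$. ∎

### 8.4 Proof of Theorem 4

We use a punctured Hadamard code as the predicate. Its words agree with low-degree polynomials on most positions, and a second low-degree polynomial vanishes exactly on those positions. Each column will use the second polynomial to correct its own errors.

Let $h$ be the largest integer with $26(256/27)^h\le r$. Let $\mathcal A$ be the set of vectors in $\{0,1\}^{4h}$ of weight $2h$, and put
$$\Delta=|\mathcal A|,\qquad R=\sum_{t\le h}\binom{4h}t .$$
Then $16^h/(4h+1)\le\Delta\le16^h$ and $\sqrt\Delta\le4^h\le R\le(256/27)^h$. In particular, $\Delta=\Omega(r^\theta/\log r)$. Write $\mathbb Z_2$ multiplicatively, take $M=1$, and let
$$P=\big\{\big((-1)^{\langle a,x\rangle}\big)_{a\in\mathcal A}:\ x\in\{0,1\}^{4h}\big\}.$$
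The vectors $a$ are distinct and nonzero, so a uniform $x$ shows that $P$ is pairwise uniform.

**The graph.** Let $\mathcal Q=\{0,1\}^{\mathcal A\times[\Delta]}$. The row classes of $B$ are the pairs $(c,p)\in[\Delta]\times\mathcal Q$, and the column classes are the pairs $(a,p')\in\mathcal A\times\mathcal Q$. They are adjacent when $p$ and $p'$ differ exactly in coordinate $(a,c)$. This graph is $\Delta$-regular. We write $c_i$ and $a_j$ for the first components of the classes of row $i$ and column $j$. The neighbors of a row are ordered by $a_j$, and the neighbors of a column have distinct values $c_i$.

The purpose of this graph is to let different edges use different bilinear forms. Given matrices $G_{a,c}\in\mathbb R^{R\times4R}$, put $N_p=\sum_{a,c}p_{a,c}G_{a,c}$. For $u\in\mathbb R^R$, $v\in\mathbb R^{4R}$ and adjacent classes $(c,p)$ and $(a,p')$,
$$\big\langle(u,-N_p^\top u),\ (N_{p'}v,v)\big\rangle=u^\top(N_{p'}-N_p)v=\pm\,u^\top G_{a,c}v, \tag{3}$$
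where the sign depends only on the classes. The vectors on the left have dimension $5R$.

**The signs.** For each active row, draw an independent uniform $x_i'\in\{0,1\}^{4h}$, and set $Y'_{i,j}=(-1)^{\langle a_j,x_i'\rangle}Y_{i,j}$. Fix an assignment $g$ that violates at most $w$ constraints. On each satisfied row,
$$Y'_{i,j}=g_j(-1)^{\langle a_j,x_i\rangle},$$
where $x_i$ is a fixed translate of $x_i'$ modulo 2. On violated rows, put $x_i=x_i'$. The $x_i$ are independent and uniform.

**An approximate completion.** For a vector $x$ of weight $|x|$, at most $h$ integers $z$ satisfy $\big|2z-|x|\big|<h$. Let $F_x$ be a polynomial of degree at most $h$ equal to $(-1)^z$ at these integers. Let $Q_x$ be the monic polynomial having exactly these integers as simple roots. As functions of $a$, both $F_x(\langle a,x\rangle)$ and $Q_x(\langle a,x\rangle)$ are linear in the vector $\phi(a)\in\mathbb R^R$ of multilinear monomials of degree at most $h$.

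Call an edge $(i,j)\in E$ *flagged* if $Q_{x_i}(\langle a_j,x_i\rangle)\ne0$. The matrix with entries $g_jF_{x_i}(\langle a_j,x_i\rangle)$ on active rows, and zero elsewhere, has rank at most $R$. It agrees with $Y'$ on all unflagged edges of satisfied rows.

**Correcting flagged edges.** Call a column *heavy* if it has more than $4R$ flagged edges. Use (3) with $G_{a,c}=\phi(a)\,(1,c,\dots,c^{4R-1})$. For any polynomials $\pi_j$ of degree less than $4R$, this gives a matrix of rank at most $5R$ whose entries on $E$ are
$$\pm\,Q_{x_i}(\langle a_j,x_i\rangle)\,\pi_j(c_i).$$
These entries vanish on unflagged edges. In a column that is not heavy, interpolation lets us prescribe them on all flagged edges. After adding this matrix, errors remain only in heavy columns and violated rows.

**Heavy columns.** An edge is flagged exactly when the Hamming distance between $a_j$ and $x_i$ is at most $h$ or at least $3h$. This has probability $2R/16^h$, independently for the edges of a column. The expected number of flags in a column is at most $2R$. By Chernoff's bound, a column is heavy with probability at most $e^{-2R/3}$, which is at most $\Delta^{-10}$ for large $h$.

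Join two columns if they share an active row. The resulting graph has degrees below $\Delta^2$. Let $\ell=\lfloor\log w/(5\log\Delta)\rfloor$. On an induced path with $2\ell$ vertices, alternate columns share no rows, so they are heavy independently. The probability that some such path is entirely heavy is therefore at most
$$n\Delta^{4\ell}\Delta^{-10\ell}=\mathcal O(nw^{-6/5})=o(1).$$
Suppose there is no such path. Shortest paths are induced, so each component of heavy columns has diameter less than $2\ell-1$. It then contains at most $\Delta^{4\ell}$ columns and touches at most $\Delta^{4\ell+1}\le w$ rows.

Apply Lemma 11 with $\tau=1$ to the heavy columns and their neighbors. Apply it once more to the violated rows and all columns. Each application makes every edge in its rectangle correct and leaves the others unchanged, at a cost of at most $6\sqrt\Delta+4\le10R$ in rank. We obtain a completion of $Y'$ of rank at most $26R\le r$, and Lemma 12 finishes the proof. ∎

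### 8.5 Proof of Theorem 5

Use Assumption B with $c=2C+4$. Take a large $\nu$ from Theorem 8, and set
$$k=\big\lceil(\log_2\nu)^{2/(1+\delta)}\big\rceil,\qquad\eta=3k^{-c},\qquad b=\big\lfloor(2\eta)^{-1/2}\big\rfloor,\qquad n=b\nu .$$
Then $\log n=\Theta(k^{1/2+\delta/2})$.

Let $F(z)=1$ if $z\bmod q\in[0,q/2)$, and $F(z)=-1$ otherwise. Draw independent secrets $s_i$, uniform vectors $a_j\in\{0,\dots,q-1\}^k$ and noise terms $e_{i,j}$. Define
$$Y_{i,j}=F(\langle a_j,s_i\rangle+e_{i,j}).$$

**An approximate completion.** The value $\langle a_j,s_i\rangle$ is uniform modulo $q$. So the noise changes $Y_{i,j}$ with probability at most $2\,\mathbb E|e|/q\le2k^{-c}$.

Write $a_j=\sum_{t<m}2^ta_j^{(t)}$, with $m=\lceil\log_2q\rceil$ and $a_j^{(t)}\in\{0,1\}^k$. Let $U=\lceil\sqrt k\log k\rceil$. By Hoeffding's inequality, all $m$ sums $\langle a_j^{(t)},s_i\rangle$ lie in $[-U,U]$, except with probability $k^{-\omega(1)}$. Take a polynomial in $z_0,\dots,z_{m-1}$, of degree at most $2U$ in each variable, that equals $F(\sum_t2^tz_t)$ on the integer points of $[-U,U]^m$. Let $W_{i,j}$ be its value at these sums.

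For large $k$, we have $\Pr[W_{i,j}\ne Y_{i,j}]\le\eta$. Each column of $W$ is a polynomial of degree at most $2Um$ in $s_i$, so
$$\operatorname{rank}(W)\le R:=(k+1)^{2Um}=2^{\mathcal O(\sqrt k\log^3k)} .$$

**The observable entries.** For large $\nu$, the graph of Theorem 8 has more than $R$ matchings. Keep $R$ of them. Replace each vertex by $b$ rows or $b$ columns, and each remaining edge by a full $b\times b$ block. Let $E$ be the union of the blocks, so that $|E|\ge c_1Rbn$.

**Removing the errors.** Let $\ell=\lceil3\log_2n\rceil$. If a block of $Y-W$ has rank at least $\ell$, then it has $\ell$ nonzero entries in distinct rows and distinct columns. Entries in such positions are independent, so this has probability at most $(b^2\eta)^\ell\le n^{-3}$. Hence, with probability $1-o(1)$, every block has rank less than $\ell$.

Fix one matching. Factor each of its blocks of $Y-W$ through $\mathbb R^\ell$. The blocks use disjoint rows and columns, so this assigns a single vector to each row and column they cover. Assign zero to all others. The resulting matrix has rank at most $\ell$ and equals $Y-W$ on the blocks of the matching. It vanishes on every other block of $E$, because the matching is induced.

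Adding these $R$ matrices to $W$ gives a completion of $Y$ on $E$, of rank at most $r:=R(\ell+1)=n^{o(1)}$. Moreover,
$$\frac{|E|}{rn}\ge\frac{c_1b}{\ell+1}=\Omega(k^{C+1})=\omega(\log^Cn).$$

**The distinguisher.** Suppose an efficient learner has sample complexity at most $rn\log^Cn$. By Lemma 9, there is a test that accepts $Y$ with probability at least $3/4-o(1)$. If all residues $\langle a_j,s_i\rangle+e_{i,j}$ are replaced by independent uniform ones, the signs become i.i.d. with mean at most $1/q$ in absolute value. The test then accepts with probability $o(1)$.

Replace the rows one at a time. Some replacement changes the acceptance probability by at least $1/2n$. Given $n$ samples for that row, we can generate all other rows from the same vectors $a_j$. Hardwiring $E$, the other secrets, their noise and the coins gives a circuit of size $\operatorname{poly}(n)=2^{\mathcal O(k^{1/2+\delta/2})}$ with advantage at least $1/2n$. Such circuits exist for infinitely many $k$, contradicting Assumption B. ∎

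## 9. Discussion

We studied whether efficient matrix completion needs a bound on entries that are never observed or predicted. Under our hardness assumptions, optimal sample complexity requires some such restriction. With a constant bound on these entries, $\mathcal O(rn)$ samples suffice in polynomial time. Without it, the same samples contain enough information, but an efficient learner needs $\Omega(r^2n)$ under Assumption A. Bounding the predictions and bounding the matrix thus have different computational costs, even for noiseless data.

The results have two main limitations. The quadratic bound uses Assumption A over large alphabets, and it is proved for constant rank with $n$ sufficiently large. For growing rank, Assumption B gives a gap larger than every power of $\log n$, but we do not obtain a polynomial one. It would be interesting to derive the quadratic bound from learning with errors or from random 3-SAT.

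The main open question concerns upper bounds. Theorem 6 certifies that random signs have no low-rank completion, but it does not predict, and it requires an expanding pattern. We do not know whether $\operatorname{poly}(r)\cdot n$ samples allow efficient prediction under every distribution.

## References

S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. In *FOCS*, 2015.

J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

A. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. In *COLT*,2021.

B. Barak, G. Kindler, and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. In *ITCS*, 2013.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

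Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. In *STOC*, 2013.

D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

O. Gross and R. Wagner. A continuous Colonel Blotto game. RAND Research Memorandum RM-408, 1950.

M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

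H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. *Theory of Computing*, 18(19), 2022.

A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.

P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27(4):439–463, 2007.

D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 14(13), 2018.

S. Mohanty, R. O'Donnell, and P. Paredes. Explicit near-Ramanujan graphs of every degree. In *STOC*, 2020.

D. Puder. Expansion of random graphs: new proofs, new results. *Inventiones Mathematicae*, 201:845–908, 2015.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

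O. Shamir and S. Shalev-Shwartz. Matrix completion with the trace norm: Learning, bounding, and transducing. *Journal of Machine Learning Research*, 15:3401–3423, 2014.

N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.

N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. In *COLT*, 2005.
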